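# Attainable pressures for small controls in damped hyperelasticity with constant global volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which time histories of the pressure can be generated in the damped elastodynamics system with constant total volume, where the pressure is the multiplier of the volume constraint. The body has dimension 2 or 3 and starts at rest, the stress law is analytic, and the controls are small and act at a distance $L>0$ from the free boundary. Every such pressure is of Gevrey order 2, with a radius determined by $L$ and the damping coefficient. Under a geometric condition on the fibres this radius is sharp, even for a scalar active stress. For one suitably placed actuator, the nonlinear input-to-pressure mapping is a local analytic diffeomorphism from $L^2(0,T)$ onto an explicit Hilbert space, which does not depend on the strain energy. The same spaces describe exactly the pressures generated by small active stresses distributed in a layer parallel to the free boundary, for transversal or tangent fibres. Consequences are given for the hybrid problem of maximizing pressure increments.

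**Keywords:** Nonlinear elastodynamics, volume constraint, active stress, exact tracking, Gevrey classes, Agmon estimates.

**AMS classification (2020):** 93B03, 93C20, 74B20, 35B65, 49K20.

## 1. Introduction

When the heart contracts with closed valves, the enclosed volume cannot change, and the blood pressure rises instead. Court [1, 2] models this situation by a damped hyperelastic body of constant total volume. In [1] he derives optimality conditions for maximizing a pressure increment at a free time, the model control being a scalar tension along the muscle fibres. That article ends with the expectation that such a control is rich enough to act on the pressure [1, Section A.4]. We examine this expectation by asking which functions of time actually occur as pressures.

### 1.1. The state system

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, have a clamped boundary $\Gamma_D$ and a free boundary $\Gamma_N$. Write $\Phi(u)=\mathrm I+\nabla u$. For a body initially at rest, the displacement $u$ and the pressure $\mathfrak p=\mathfrak p(t)$ satisfy

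$$
\begin{aligned}
\ddot u-\kappa\Delta\dot u-\operatorname{div}\sigma(\nabla u)&=f&&\text{in }\Omega\times(0,T),\\
\kappa\,\partial_n\dot u+\sigma(\nabla u)n+\mathfrak p\operatorname{cof}\Phi(u)\,n&=0&&\text{on }\Gamma_N\times(0,T),\\
\textstyle\int_\Omega\det\Phi(u)&=|\Omega|&&\text{in }(0,T),\\
u&=0&&\text{on }\Gamma_D\times(0,T),\\
u(\cdot,0)=\dot u(\cdot,0)&=0&&\text{in }\Omega,
\end{aligned}\tag{1.1}
$$

with $\kappa>0$. The force acts in an open set $\omega\subset\subset\Omega$, whose distance to $\Gamma_N$, measured inside $\overline\Omega$, is denoted by $L$. The main example is the *active stress*

$$
f(\xi)=\operatorname{div}(\xi\,\mathfrak f\otimes\mathfrak f),\tag{1.2}
$$

where $\mathfrak f$ is a given fibre field and $\xi$ is a scalar control.

### 1.2. A tracking problem for the pressure

For $\ell>0$ and $a\ge0$, let $E_{\ell,a}$ be the function with Laplace transform $s^{-a/2}e^{-\ell\sqrt{s/\kappa}}$. For instance,

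$$
E_{\ell,0}(t)=\frac{\ell\,e^{-\ell^2/(4\kappa t)}}{\sqrt{4\pi\kappa t^3}},\qquad
E_{\ell,1}(t)=\frac{e^{-\ell^2/(4\kappa t)}}{\sqrt{\pi t}},\qquad
E_{\ell,2}(t)=\operatorname{erfc}\frac{\ell}{\sqrt{4\kappa t}}.
$$

The answer is expressed in the Hilbert spaces

$$
\mathcal G^a_\ell=\{E_{\ell,a}*h\mid h\in L^2(0,T)\}.\tag{1.3}
$$

For an analytic stress law and for small controls and targets, we prove the following about the nonlinear system (1.1).

- **Any control region.** Every force in $L^2(0,T;L^p(\omega))$, $p>3$, generates a pressure in $\mathcal G_L^{1/2}$ (Theorem 4.1).
- **One scalar input.** For suitable profiles $\xi_0$ at distance $\ell$ from $\Gamma_N$, the controls $\eta(t)\xi_0(x)$ with $\eta\in L^2(0,T)$ generate exactly a neighbourhood of zero in $\mathcal G_\ell^\nu$, each pressure once. Here $\nu=1$ for fibres transversal to the surfaces parallel to $\Gamma_N$, and $\nu=2$ for tangent fibres with nonzero normal curvature (Theorem 4.3).
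- **A layer.** If $\omega$ is a layer in a collar of $\Gamma_N$, with transversal or tangent fibres, the controls in $L^2(0,T;H^{\nu+1}(\omega)\cap H_0^1(\omega))$ generate exactly a neighbourhood of zero in $\mathcal G_L^\nu$ (Theorem 4.4).
- **The threshold.** Under the geometric condition **G** of Section 2.3, the critical value of $R$ in the bounds $|\mathfrak p^{(j)}|\le M(2\kappa/R^2)^j(2j)!$ is $R=L$ (Corollary 4.5).

Condition **G** holds for every $\omega$ and every nonvanishing fibre field in a convex body whose cavities have positive curvature. Under this condition, a pressure that vanishes until time $\tau$ can be raised at time $\tau+\varepsilon$ to the level $\exp(-(L^2+o(1))/(4\kappa\varepsilon))$ and no further, even if the control acts before $\tau$ (Corollary 4.6).

### 1.3. On earlier tracking results

Gevrey outputs of the one-dimensional heat equation can be realized by the flatness method [3, 4]. Davron and Lissy [5] obtained their exact description, and Liu and Wu [6] treated linear Grushin-type equations on a rectangle by separation of variables. Bárcena-Petisco and Zuazua [7] proved approximate tracking in general domains and asked for sharp spaces.

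For nonlinear parabolic equations, power series in one space variable give sufficient conditions [8, 9, 10]. Reachable final states of one-dimensional semilinear equations are studied in [11, 12]. As in [12], we carry a linear description over to a nonlinear problem through an algebra property.

We know of no earlier exact description of the trackable outputs for a nonlinear parabolic system whose actuator is away from the output. Here the domain has no product structure, and the nonlinearities involve second derivatives of $u$, the boundary condition and the constraint.

### 1.4. Methodology

At frequency $s$, a signal is attenuated by $e^{-L\operatorname{Re}\sqrt{s/\kappa}}$ on its way to $\Gamma_N$. In order to apply the inverse function theorem, the nonlinear terms must have this same attenuation, with no loss of any power of $s$.

We use an exponential weight in the manner of Agmon [13], at the critical rate. Ellipticity degenerates at this rate, but a modification of the weight at the scale $|s|^{-1/2}$ gives a sharp trace estimate. The remaining loss in the interior is smaller than what the elastic terms gain over the damping. The weight is submultiplicative in the time frequency, which gives product estimates of the Foias–Temam kind [14].

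The volume constraint would still lose one derivative. The determinant is a null Lagrangian [15], and this allows us to remove the derivative from the factor with the highest frequency. Finally, a WKB construction gives the transfer function of an actuator whose edge is parallel to $\Gamma_N$.

Section 2 contains the notation and assumptions. Wellposedness in weighted spaces is proved in Section 3, and the main results in Section 4. Section 5 states what remains open. The Appendix contains two technical proofs and examples.

## 2. Notation and assumptions

### 2.1. General notation

Fix $T>0$, $p>3$ and $3<q<\min(p,6)$. The norms of $L^r(\Omega)$ and $L^2(\Gamma_N)$ are written $\|\cdot\|_r$ and $\|\cdot\|_\Gamma$, for scalar, vector and matrix fields alike. We set

$$
\mathcal V=\{v\in H^1(\Omega)^d\mid v_{|\Gamma_D}=0\},\qquad Y=W^{1-1/q,q}(\Gamma_N)\hookrightarrow L^\infty(\Gamma_N).
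$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds, with constants independent of the frequency and of the functions being estimated.

The results are stated for any $\kappa>0$. Replacing $t$ by $\kappa t$ and dividing $\sigma$, $\mathfrak p$, $f$ by $\kappa^2$ reduces them to $\kappa=1$. **We take $\kappa=1$ in Sections 2.4, 3 and 4.2, and in all proofs.**

### 2.2. Geometric assumptions

The domain $\Omega$ is bounded, connected and smooth. Its boundary is the disjoint union of the nonempty closed sets $\Gamma_D$ and $\Gamma_N$, and $n$ is the outward normal.

Let $\delta(x)$ be the infimum of the lengths of the curves in $\overline\Omega$ joining $x$ to $\Gamma_N$. Then $\delta$ is Lipschitz, $|\nabla\delta|\le1$, and $L=\inf_\omega\delta>0$. Put $\Psi(y,r)=y-rn(y)$ for $y\in\Gamma_N$.

**Definition 2.1.** A *tube* is a relatively open subset of $\Omega\cup\Gamma_N$ onto which $\Psi$ maps $O\times[0,\ell')$ diffeomorphically, with $O$ open in $\Gamma_N$ and $\delta\circ\Psi=r$. It is a *collar* if $O=\Gamma_N$. A point of $\Omega$ is *regular* if it belongs to a tube.

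In a tube, $\delta$ is smooth and $\nabla\delta\circ\Psi=-n(y)$. Thin collars always exist. We fix a smooth field $N$, supported in a collar and equal to $-\nabla\delta$ near $\Gamma_N$.

By Piola's identity, $\operatorname{cof}\Phi(u)$ is divergence free for Lipschitz $u$. For $u\in W^{2,q}(\Omega)$ and $\phi\in\mathcal V$, this gives

$$
\int_\Omega\operatorname{cof}\Phi(u):\nabla\phi=\int_{\Gamma_N}\phi\cdot\operatorname{cof}\Phi(u)\,n.\tag{2.1}
$$

### 2.3. Assumptions on the stress and on the control operator

The following assumption holds throughout.

**A.** The mapping $\sigma$ is real analytic on an open neighbourhood $\mathcal O$ of $0$ in $\mathbb R^{d\times d}$, and $\sigma(0)=0$.

We write $\sigma_L=\sigma'(0)$. No coercivity is required.

**Definition 2.2.** A *solution* of (1.1) is a pair

$$
u\in H^1(0,T;\mathcal V)\cap H^2(0,T;\mathcal V'),\qquad \mathfrak p\in L^2(0,T),
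$$

such that $\nabla u$ takes its values in a compact subset of $\mathcal O$, the initial conditions and the volume constraint hold, and for almost every $t$

$$
\langle\ddot u,\phi\rangle+\int_\Omega\big(\kappa\nabla\dot u+\sigma(\nabla u)+\mathfrak p\operatorname{cof}\Phi(u)\big):\nabla\phi=\int_\Omega f\cdot\phi\qquad(\phi\in\mathcal V).
$$

We prove uniqueness in this class, so our solutions coincide with the strong solutions of [1, 2] whenever the latter exist.

In (1.2) the field $\mathfrak f$ is smooth on $\overline\Omega$ and may have zeros. The control $\xi$ vanishes on $\partial\omega$ and is extended by zero.

**Definition 2.3.** A regular point $x_0$ is

- of *type 1* if $\mathfrak f\cdot\nabla\delta\ne0$ at $x_0$;
- of *type 2* if $\mathfrak f\cdot\nabla\delta$ vanishes on $\{\delta\ge\delta(x_0)\}$ near $x_0$, and $D^2\delta(\mathfrak f,\mathfrak f)\ne0$ at $x_0$.

The next condition is used only where it is mentioned.

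**G.** The infimum of $\delta$ over the points of $\omega$ of type 1 or 2 equals $L$.

Examples for **A** and **G** are given in Section A.3.

### 2.4. Functional spaces

Let $\gamma\ge2$ be large. For $\operatorname{Re}s>\gamma-1$ and a given $\ell$, put

$$
k=\sqrt s,\qquad \lambda=\operatorname{Re}k\in\big[|k|/\sqrt2,\,|k|\big],\qquad \rho(x)=e^{\lambda(\ell-\delta(x))_+},
$$

$$
\|v\|_{j,s}=\sum_{i=0}^j|k|^{j-i}\,\|\rho\nabla^iv\|_q\qquad(j=0,1,2).
$$

We have $|\nabla\rho|\le|k|\rho$, and $\rho=e^{\lambda\ell}$ on $\Gamma_N$. The trace theorem and the Gagliardo–Nirenberg inequality, applied to $\rho G$, give

$$
e^{\lambda\ell}\|G\|_Y\lesssim\|G\|_{1,s},\qquad \|\rho G\|_\infty\lesssim|k|^{-\beta}\|G\|_{1,s},\qquad\beta:=1-d/q>0.\tag{2.2}
$$

A *signal* with values in a Banach space $Z$ is a distribution $w$ on $\mathbb R$, vanishing for $t<0$, such that $e^{-\gamma t}w$ is the inverse Fourier transform of a function $\theta\mapsto\hat w(\gamma+i\theta)$ of moderate growth. This means that $|k|^{-m}\|\hat w\|_Z\in L^1(d\theta)$ for some $m$.

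A family of norms $\|\cdot\|_s$ on $Z$ defines the space of signals with

$$
\int_{\mathbb R}\|\hat w(s)\|_s^2\,d\theta<\infty,\qquad s=\gamma+i\theta.
$$

We restrict these signals to $t<T$ and use the quotient norm. In this way we define

- $\mathcal G^a_\ell(Z)$, from the norms $|k|^ae^{\lambda\ell}\|\cdot\|_Z$, for $a,\ell\ge0$;
- $\mathcal A_j^a$, from the norms $|k|^a\|\cdot\|_{j,s}$, for $a\ge0$.

Every norm used below dominates an $L^2$ norm. By Plancherel's theorem, we thus obtain Banach spaces of square-integrable functions on $(0,T)$. Signals are real-valued, and all our multipliers respect this. We omit $Z$ in the scalar case.

The following causality lemma is of a classical kind; compare [5, Proposition 6] and [6, Lemma 3.5].

**Lemma 2.4.** *Let $M(s)$ be a holomorphic family of bounded operators on $\operatorname{Re}s>\gamma-1$, with $\|M(s)\|\le Ce^{C|k|}$. If a signal $w$ vanishes for $t<t_0$, where $t_0\ge0$, and $M\hat w$ has moderate growth, then $M\hat w$ is the transform of a signal vanishing for $t<t_0$.*

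**Lemma 2.5.** *Let $a,b,\ell\ge0$.*

*(i) A scalar holomorphic multiplier with $|M(s)|\asymp|k|^{-b}e^{-\lambda\ell}$ on $\operatorname{Re}s>\gamma-1$ defines an isomorphism from $\mathcal G_0^a$ onto $\mathcal G_\ell^{a+b}$.*

*(ii) If $0<R<\ell$, then $\sup_{[0,T]}|w^{(j)}|\le C_R\|w\|_{\mathcal G^a_\ell}(2/R^2)^j(2j)!$ for all $j\ge0$.*

*(iii) Let $R>\ell$. If $w\in C^\infty(\mathbb R)$ vanishes for $t\le0$ and $\sup_{\mathbb R}|w^{(j)}|\le M(2/R^2)^j(2j)!$ for all $j$, then $\|w\|_{\mathcal G_\ell^a}\lesssim M$.*

Both lemmas are proved in Section A.1. We have $\mathcal G_0^0=L^2(0,T)$. By (i), the present spaces agree with (1.3), do not depend on $\gamma$, and satisfy $\mathcal G_0^2=\{\eta\in H^1(0,T)\mid\eta(0)=0\}$. We may therefore enlarge $\gamma$ when needed.

## 3. Wellposedness results

In this section $0<\ell\le\max\delta$.

### 3.1. Weighted estimates for the linear autonomous system

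We use two classical estimates, valid for large $|k|$. Let $v\in W^{2,q}(\Omega)$ vanish on $\Gamma_D$, and let $G\in W^{1,q}(\Omega)$ equal $\partial_nv$ on $\Gamma_N$. If $K$ and $K'$ are the intersections of $\Omega$ with concentric balls of radii $1/|k|$ and $2/|k|$, the local estimate of [16] gives, after rescaling,

$$
\sum_{i=0}^2|k|^{2-i}\|\nabla^iv\|_{L^q(K)}\lesssim\big\||\Delta v|+|k|^2|v|+|k||G|+|\nabla G|\big\|_{L^q(K')}.\tag{3.1}
$$

The resolvent estimate [17, Section 3.1], localized near $\Gamma_D$ and near $\Gamma_N$, reads

$$
\sum_{i=0}^2|k|^{2-i}\|\nabla^iv\|_q\lesssim\|k^2v-\Delta v\|_q+|k|\|G\|_q+\|\nabla G\|_q.\tag{3.2}
$$

Sources will be split as $F+f$, where $F,f\in L^q(\Omega)$ and **$f$ vanishes on $\{\delta<\ell\}$**. We measure the data by

$$
D_s(F,g,h)=\|\rho F\|_q+e^{\lambda\ell}\big(\|g\|_Y+|k|^3|h|\big),\qquad
[f]_s=|k|^{-1/2}\|f\|_2+|k|^{-3/2}\|f\|_q.
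$$

**Lemma 3.1.** *For large $\gamma$, the solution $v\in W^{2,q}(\Omega)$ of*

$$
k^2v-\Delta v=F+f,\qquad\partial_nv=g\ \text{ on }\Gamma_N,\qquad v=0\ \text{ on }\Gamma_D
$$

*satisfies, uniformly in $\ell$,*

$$
|k|^{-3/2}\|v\|_{2,s}+|k|e^{\lambda\ell}\|v\|_\Gamma\lesssim D:=D_s(F,g,0)+[f]_s.
$$

*Proof.* We may argue componentwise. Introduce

$$
\varphi=\big(1-|k|^{-1}\big)\big(\ell-\max(\delta,|k|^{-1})\big)_+,\qquad
\Omega_*=\{\delta<|k|^{-1}\}\cup\{\delta\ge\ell\}.
$$

Since $|\varphi-(\ell-\delta)_+|\le(1+\ell)/|k|$, we have $e^{\lambda\varphi}\asymp\rho$. Almost everywhere, $1-|\nabla\varphi|^2\ge1/|k|$ in $\Omega$ and $\nabla\varphi=0$ in $\Omega_*$.

Set $W=e^{k\varphi}v$, test the equation with $\bar k\,e^{2\lambda\varphi}\bar v$ and take real parts. The left-hand side is

$$
\lambda\int_\Omega e^{2\lambda\varphi}\Big(|k|^2|v|^2+|\nabla v|^2+2\operatorname{Re}\big(\bar k\bar v\,\nabla\varphi\cdot\nabla v\big)\Big)
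=\lambda\int_\Omega\Big(|\nabla W|^2+|k|^2(1-|\nabla\varphi|^2)|W|^2\Big).
$$

Hence $Q^2:=\|\nabla W\|_2^2+|k|\|W\|_2^2+|k|^2\|W\|_{L^2(\Omega_*)}^2$ satisfies

$$
Q^2\lesssim\|\rho F\|_2\|W\|_2+\|f\|_2\|W\|_{L^2(\Omega_*)}+e^{\lambda\ell}\|g\|_\Gamma\|W\|_\Gamma.
$$

The trace inequality in the collar of width $1/|k|$ gives

$$
\|W\|_\Gamma^2\lesssim|k|\|W\|^2_{L^2(\Omega_*)}+|k|^{-1}\|\nabla W\|_2^2\le|k|^{-1}Q^2.
$$

It follows that $Q\lesssim|k|^{-1/2}D$, and then that $|k|e^{\lambda\ell}\|v\|_\Gamma\lesssim D$. Since $q<6$, the Sobolev inequality for $W$ also gives $\|\rho v\|_q\lesssim Q\lesssim|k|^{-1/2}D$.

Finally, extend $g$ to $G$ with $\|G\|_{W^{1,q}}\lesssim\|g\|_Y$. Cover $\Omega$ by sets $K$ as in (3.1), the $K'$ having bounded overlap. On each $K'$ the weight $\rho$ is comparable to a constant. Multiplying (3.1) by this constant and summing the $q$-th powers, we obtain

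$$
\|v\|_{2,s}\lesssim\|\rho F\|_q+\|f\|_q+|k|^2\|\rho v\|_q+|k|e^{\lambda\ell}\|g\|_Y\lesssim|k|^{3/2}D.\qquad\square
$$

Let $z$ be the solution in Lemma 3.1 for $F=f=0$ and $g=n$.

**Lemma 3.2.** *We have $\int_{\Gamma_N}z\cdot n=|\Gamma_N|\,k^{-1}+O(|k|^{-2})$.*

*Proof.* The field $z_1=z-k^{-1}e^{-k\delta}N$ satisfies homogeneous boundary conditions, and $(k^2-\Delta)z_1=O(e^{-\lambda\delta})$ has $L^2$ norm $O(|k|^{-1/2})$. Testing with $\bar k\bar z_1$ gives $|k|\|z_1\|_2+\|\nabla z_1\|_2\lesssim|k|^{-3/2}$. Thus $\|z_1\|_\Gamma^2\lesssim\|z_1\|_2\|z_1\|_{H^1}\lesssim|k|^{-4}$. $\square$

After Laplace transformation, the linearization of (1.1) with general data is

$$
\begin{aligned}
s^2u-s\Delta u-\operatorname{div}(\sigma_L\nabla u)&=F+f&&\text{in }\Omega,\\
s\,\partial_nu+(\sigma_L\nabla u)n+\mathfrak p\,n&=g&&\text{on }\Gamma_N,\\
\textstyle\int_{\Gamma_N}u\cdot n=h,\qquad u_{|\Gamma_D}&=0.
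\end{aligned}\tag{3.3}
$$

Put $B_s(u,\mathfrak p)=e^{\lambda\ell}\big(|k|^3\|u\|_\Gamma+|\mathfrak p|\big)$.

**Proposition 3.3.** *For large $\gamma$ and $\operatorname{Re}s>\gamma-1$, system (3.3) has a unique solution in $W^{2,q}(\Omega)^d\times\mathbb C$. Uniformly in $\ell$,*

$$
|k|^{1/2}\|u\|_{2,s}+B_s(u,\mathfrak p)\lesssim D_s(F,g,h)+[f]_s.\tag{3.4}
$$

*The solution operator satisfies the hypotheses on $M$ in Lemma 2.4.*

*Proof.* Suppose first that $\sigma_L=0$, and let $v$ be given by Lemma 3.1. Then (3.3) is equivalent to

$$
su=v-\mathfrak pz,\qquad\mathfrak p\int_{\Gamma_N}z\cdot n=\int_{\Gamma_N}v\cdot n-sh.
$$

By Lemma 3.2 this determines $\mathfrak p$, with $|\mathfrak p|\lesssim|k|\|v\|_\Gamma+|k|^3|h|$. Applying Lemma 3.1 to $v$ and to $\mathfrak pz$ gives (3.4).

In general, (2.2) yields

$$
D_s\big(\operatorname{div}(\sigma_L\nabla u),-(\sigma_L\nabla u)n,0\big)\lesssim\|u\|_{2,s}.\tag{3.5}
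$$

This is at most $C|k|^{-1/2}$ times the left-hand side of (3.4), so a Neumann series gives the result for large $\gamma$. The operator in (3.3) is polynomial in $s$, hence its inverse is holomorphic. The growth bound follows from (3.4) and $1\le\rho\le e^{\lambda\ell}$. $\square$

For $a\ge1/2$ set $\bar a=\max(a,1)$, so that $a\le\bar a\le a+1/2$. Let $\mathcal U^a$ be the space of pairs $(u,\mathfrak p)$, with $u_{|\Gamma_D}=0$, associated with the norms

$$
|k|^{\bar a}\|u\|_{2,s}+|k|^aB_s(u,\mathfrak p),
$$

and let $\mathcal F^a=\mathcal A_0^a\times\mathcal G^a_\ell(Y)\times\mathcal G_\ell^{a+3}$. By Proposition 3.3 and Lemma 2.4, solving (3.3) with $f=0$ defines a bounded operator

$$
\mathcal R:\mathcal F^a\to\mathcal U^a.
$$

Lemma 2.4 with $t_0=T$ ensures that $\mathcal R$ does not depend on the extension of the data beyond $T$.

### 3.2. The nonlinear terms

For $u\in W^{2,q}(\Omega)^d$ vanishing on $\Gamma_D$, we expand

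$$
\int_\Omega\det\Phi(u)=|\Omega|+\int_{\Gamma_N}u\cdot n+\sum_{j=2}^d\Lambda_j(u,\dots,u),
$$

where $\Lambda_j$ is a *symmetric* $j$-linear form on such fields. Differentiate in a direction $u_1$ and use (2.1). This shows that $j\Lambda_j(u_1,u,\dots,u)$ is the part of degree $j-1$ in $u$ of $\int_{\Gamma_N}u_1\cdot\operatorname{cof}\Phi(u)n$. By polarization,

$$
|\Lambda_j(u_1,\dots,u_j)|\lesssim\|u_1\|_\Gamma\prod_{i=2}^j\|\nabla u_i\|_{L^\infty(\Gamma_N)}.\tag{3.6}
$$

By symmetry, any of the arguments may be the one without a derivative.

With $S(u)=\sigma(\nabla u)-\sigma_L\nabla u$, the nonlinear terms of (1.1) are

$$
\mathcal N(u,\mathfrak p)=\Big(\operatorname{div}S(u),\ -S(u)n-\mathfrak p\big(\operatorname{cof}\Phi(u)-\mathrm I\big)n,\ -\sum_{j=2}^d\Lambda_j(u,\dots,u)\Big).
$$

**Proposition 3.4.** *For $a\ge1/2$, the mapping $\mathcal N$ is analytic from a neighbourhood of zero in $\mathcal U^a$ into $\mathcal F^a$, with $\mathcal N(0)=0$ and $\mathcal N'(0)=0$.*

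*Proof.* **Step 1: reduction to convolutions.** Choose a compactly supported function $\chi$ of Gevrey order $3/2$, equal to $e^{\gamma t}$ on $[0,T]$. Its Fourier transform is $O(e^{-c|\theta|^{2/3}})$. A frequency shift by $\theta'$ changes each of our norms by a factor at most $Ce^{C|\theta'|^{1/2}}$. Multiplication by $\chi$ is therefore bounded on each space of signals.

On $(0,T)$, a product $w_1\cdots w_j$ agrees with $\chi^{j-1}e^{-(j-1)\gamma t}w_1\cdots w_j$. The transform of $e^{-(j-1)\gamma t}w_1\cdots w_j$ is a constant times the convolution in $\theta$ of the $\hat w_i$. It thus suffices to estimate these convolutions, for arbitrary extensions of the factors.

Write $\theta=\theta_1+\dots+\theta_j$, and index by $i$ the quantities evaluated at $s_i=\gamma+i\theta_i$. Since $\lambda^2=(|s|+\gamma)/2$, we have $\lambda^2\le\sum_i\lambda_i^2$. In the region where $|\theta_1|$ is the largest frequency, this gives

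$$
|k|\lesssim|k_1|,\qquad\lambda\le\lambda_1+\tfrac12\sum_{i\ge2}\lambda_i.\tag{3.7}
$$

The other regions are treated by relabelling.

**Step 2: the elastic terms.** For $|\theta_2|\le|\theta_1|$ we have $\rho\le\rho_1\rho_2$ and $|k_1|^{-\beta}\le|k_2|^{-\beta}$. The Leibniz rule and (2.2) give

$$
|k|^{\bar a}\|G_1G_2\|_{1,s}\lesssim\big(|k_1|^{\bar a}\|G_1\|_{1,s_1}\big)\big(|k_2|^{-\beta}\|G_2\|_{1,s_2}\big).
$$

As $\bar a+\beta>1$, the function $|k|^{-\bar a-\beta}$ belongs to $L^2(d\theta)$. For transforms of elements of $\mathcal A_1^{\bar a}$, the first factor above is therefore in $L^2$ and the second in $L^1$. By Young's inequality, $\mathcal A_1^{\bar a}$ is a Banach algebra, up to a constant in the norm. The same integrability gives

$$
\int_{\mathbb R}\|\rho\,\hat G\|_\infty\,d\theta\lesssim\Big(\int_{\mathbb R}|k|^{2\bar a}\|\hat G\|_{1,s}^2\,d\theta\Big)^{1/2},\tag{3.8}
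$$

so this algebra embeds in $C(\overline\Omega\times[0,T])$.

Now $\nabla u\in\mathcal A_1^{\bar a}$. By **A**, the power series for $S(u)$ converges in this algebra for small $u$, and starts at order two. Hence $\operatorname{div}S(u)\in\mathcal A_0^a$ and, by (2.2), $S(u)n\in\mathcal G_\ell^a(Y)$ depend analytically on $u$. So does $(\operatorname{cof}\Phi(u)-\mathrm I)n\in\mathcal G^a_\ell(Y)$.

**Step 3: the pressure term.** Since $\ell>0$, every $w\in\mathcal G_\ell^a(Z)$ satisfies $e^{\lambda\ell/2}\|\hat w\|_Z\in L^1(d\theta)$. By (3.7) and Young's inequality, the product is bounded from $\mathcal G_\ell^a\times\mathcal G_\ell^a(Y)$ into $\mathcal G^a_\ell(Y)$.

**Step 4: the constraint.** Apply (3.6) with the highest frequency in the first argument. By (3.7),

$$
|k|^{a+3}e^{\lambda\ell}\big|\Lambda_j(\hat u(s_1),\dots,\hat u(s_j))\big|
\lesssim|k_1|^{a+3}e^{\lambda_1\ell}\|\hat u(s_1)\|_\Gamma\prod_{i=2}^je^{\lambda_i\ell/2}\|\nabla\hat u(s_i)\|_Y.
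$$

The first factor is in $L^2(d\theta_1)$ by the definition of $\mathcal U^a$, and the others are in $L^1$ as in Step 3. Thus $\Lambda_j$ defines a bounded multilinear mapping into $\mathcal G_\ell^{a+3}$. $\square$

### 3.3. Local existence result for the state system

For a force $f\in L^2(0,T;L^q(\Omega))$, denote by $U_f$ the *linear response*, obtained by solving (3.3) with source $\hat f(s)$ and $g=0$, $h=0$.

**Proposition 3.5.** *Let $a\ge1/2$, and let $\mathcal Z\hookrightarrow L^2(0,T;L^q(\Omega))$ be a Banach space such that $f\mapsto U_f$ is bounded from $\mathcal Z$ into $\mathcal U^a$. Then (1.1) has a unique solution for every small $f\in\mathcal Z$. The mapping $f\mapsto(u,\mathfrak p)\in\mathcal U^a$ is analytic near zero, and its derivative at zero is $f\mapsto U_f$.*

*Proof.* By Proposition 3.4, the mapping $U\mapsto U-\mathcal R\mathcal N(U)$ is analytic near zero in $\mathcal U^a$, and its derivative at zero is the identity. The inverse function theorem gives a small solution $U=(u,\mathfrak p)$ of

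$$
U-\mathcal R\mathcal N(U)=U_f,
$$

with the stated dependence on $f$.

Since $\bar a\ge1$, the norm of $\mathcal U^a$ controls $|s|\,\|\hat u\|_{H^1}$ in $L^2(d\theta)$. Hence $u\in H^1(0,T;\mathcal V)$. By (3.8), $\nabla u$ is uniformly small. Green's formula in (3.3), Plancherel's theorem and (2.1) give the weak formulation. The linear weak formulation holds on $(-\infty,T)$, so $u$ is of class $H^2$ there with values in $\mathcal V'$. As $u$ vanishes for $t<0$, the initial conditions hold. The last component of the equation is the volume constraint.

Uniqueness among all solutions in the sense of Definition 2.2 is proved in Section A.2. $\square$

## 4. Description of the attainable pressures

### 4.1. A necessary condition

**Theorem 4.1.** *Assume **A**. For every sufficiently small $f\in L^2(0,T;L^p(\Omega))$ vanishing outside $\overline\omega$, system (1.1) has a unique solution. The mapping $f\mapsto\mathfrak p$ is analytic with values in $\mathcal G_L^{1/2}$, and*

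$$
\|\mathfrak p\|_{\mathcal G_L^{1/2}}\le C\|f\|_{L^2(0,T;L^p(\Omega))}.
$$

*Proof.* Take $\ell=L$ and extend $f$ by zero in time. By (3.4) and Lemma 2.4,

$$
\|U_f\|_{\mathcal U^{1/2}}^2\lesssim\int_{\mathbb R}\big(\|\hat f\|_2^2+|k|^{-2}\|\hat f\|_q^2\big)\,d\theta,
$$

provided that the right-hand side is finite. The first term is bounded by Plancherel's theorem. For the second, $\|\hat f\|_q\le\|\hat f\|_2^\alpha\|\hat f\|_p^{1-\alpha}$ with some $\alpha\in(0,1)$, and $\|\hat f\|_p\le\|f\|_{L^1(0,T;L^p)}$. Moreover,

$$
\int|k|^{-2}\|\hat f\|_2^{2\alpha}\,d\theta\le\Big(\int|s|^{-1/(1-\alpha)}d\theta\Big)^{1-\alpha}\Big(\int\|\hat f\|_2^2\,d\theta\Big)^\alpha,
$$

and the first integral on the right converges. We conclude by Proposition 3.5. $\square$

### 4.2. The transfer function of an actuator

Fix a tube $\Psi(O\times[0,\ell'))$ and $\ell\in(0,\ell')$. In the coordinates $(y,r)$ we write $dx=J\,dy\,dr$, so that $J(y,0)=1$. For $\nu\in\{1,2\}$, consider the profile

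$$
b=\mathbf 1_{\{r>\ell\}}(r-\ell)^{\nu-1}b_0,\qquad b_0\in C_c^\infty\big(O\times(0,\ell');\mathbb R^d\big),\tag{4.1}
$$

and the number

$$
c_b=\frac1{|\Gamma_N|}\int_O(J^{1/2}b_0)(y,\ell)\cdot n(y)\,dy.
$$

Let $(u_b(s),H(s))$ solve (3.3) with $f=b$ and all other data zero.

**Proposition 4.2.** *For $\operatorname{Re}s>\gamma-1$,*

$$
\|u_b\|_{2,s}+B_s(u_b,H)\lesssim|k|^{-\nu},\qquad H(s)=k^{-\nu}e^{-k\ell}\big(c_b+O(|k|^{-1/2})\big).\tag{4.2}
$$

*Proof.* In the tube, $\Delta$ is the sum of $J^{-1}\partial_r(J\partial_r)$ and the Laplace–Beltrami operator of the level sets of $r$. For each Cartesian component this gives

$$
\Delta(J^{-1/2}V)=J^{-1/2}(\partial_r^2V+\mathcal TV),
$$

where $\mathcal T$ has order two, smooth coefficients, and no derivative in $r$. Define

$$
V(y,r)=\frac1{2k}\int_\ell^{\ell'}\big(e^{-k|r-r'|}+e^{-k(r+r')}\big)(J^{1/2}b)(y,r')\,dr'.
$$

Then $k^2V-\partial_r^2V=J^{1/2}b$ and $\partial_rV(y,0)=0$. For $r\le\ell$,

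$$
V(y,r)=k^{-\nu-1}e^{-k\ell}\cosh(kr)\big((J^{1/2}b_0)(y,\ell)+O(|k|^{-1})\big),\tag{4.3}
$$

where the remainder is independent of $r$ and may be differentiated in $y$. For $j\le2$ and any $\alpha$ we thus have

$$
|\partial_y^\alpha\partial_r^jV|\lesssim|k|^{j-\nu-1}\rho^{-1}\quad(r<\ell),\qquad|\partial_y^\alpha\partial_r^jV|\lesssim|k|^{j-2}\quad(r>\ell).\tag{4.4}
$$

The second bound follows directly from the integral and the equation.

Choose $\zeta(r)$ smooth, equal to zero near $\ell'$ and to one on a neighbourhood of an interval $[0,\ell'']$ containing $\ell$ and the $r$-support of $b$. On the support of $\zeta'$, both $V$ and $\partial_rV$ are $O(e^{-c|k|})$. Extend $v^\sharp=\zeta J^{-1/2}V$ by zero, and set

$$
\mathfrak p^\sharp=\frac{\int_{\Gamma_N}v^\sharp\cdot n}{\int_{\Gamma_N}z\cdot n},\qquad u^\sharp=s^{-1}(v^\sharp-\mathfrak p^\sharp z).
$$

Lemma 3.2 and (4.3) give

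$$
\mathfrak p^\sharp=k^{-\nu}e^{-k\ell}\big(c_b+O(|k|^{-1})\big).
$$

From (4.4), and from Lemma 3.1 applied to $z$, we obtain

$$
\|s^{-1}v^\sharp\|_{2,s}\lesssim|k|^{-2},\qquad\|s^{-1}\mathfrak p^\sharp z\|_{2,s}\lesssim|k|^{-\nu-1/2},\qquad B_s(u^\sharp,\mathfrak p^\sharp)\lesssim|k|^{-\nu}.\tag{4.5}
$$

The pair $(u^\sharp,\mathfrak p^\sharp)$ satisfies the constraint and the Dirichlet condition exactly. Its errors in (3.3) are of three kinds.

1. The interior error due to $v^\sharp$ is
$$
-J^{-1/2}\big(\zeta\mathcal TV+2\zeta'\partial_rV+\zeta''V\big)-s^{-1}\operatorname{div}(\sigma_L\nabla v^\sharp).
$$
On $\{r<\ell\}$ it is $O(|k|^{-\nu-1}\rho^{-1})$, and we count it in $F$. On $\{r>\ell\}$ it is $O(|k|^{-2})$, and we count it in $f$, with $[f]_s\lesssim|k|^{-5/2}$.
2. The boundary error due to $v^\sharp$ is $\partial_nv^\sharp+s^{-1}(\sigma_L\nabla v^\sharp)n$. Since $\partial_rV(y,0)=0$, it is $O(|k|^{-\nu-1}e^{-\lambda\ell})$ in $C^1(\Gamma_N)$.
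3. The elastic terms of $s^{-1}\mathfrak p^\sharp z$ contribute $O(|k|^{-\nu-1/2})$ to $D_s$, by (3.5) and (4.5).

As $\nu\le2$, the total is $O(|k|^{-\nu-1/2})$. Apply (3.4) to $(u_b-u^\sharp,H-\mathfrak p^\sharp)$. Together with (4.5), this gives (4.2). $\square$

### 4.3. Exact descriptions

**Theorem 4.3.** *Assume **A**. Let $x_0$ be of type $\nu\in\{1,2\}$, and put $\ell=\delta(x_0)$. Let $\psi\ge0$ be smooth and supported sufficiently close to $x_0$, with $\psi(x_0)>0$. Apply the active stress (1.2) with*

$$
\xi(x,t)=\eta(t)\,\xi_0(x),\qquad\xi_0=(\delta-\ell)_+\psi.
$$

*Then $\eta\mapsto\mathfrak p$ is an analytic diffeomorphism from a neighbourhood of zero in $L^2(0,T)$ onto a neighbourhood of zero in $\mathcal G_\ell^\nu$. The same holds from $\{\eta\in H^1(0,T)\mid\eta(0)=0\}$ to $\mathcal G_\ell^{\nu+2}$.*

*Proof.* The force is $\eta(t)b(x)$, with

$$
b=\mathbf 1_{\{\delta>\ell\}}\Big(\psi\,(\mathfrak f\cdot\nabla\delta)\,\mathfrak f+(\delta-\ell)\operatorname{div}(\psi\,\mathfrak f\otimes\mathfrak f)\Big).
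$$

Recall that $n(y)=-\nabla\delta$ in the tube. For type 1, $b$ has the form (4.1) with $\nu=1$, and

$$
b_0\cdot n=-\psi\,(\mathfrak f\cdot\nabla\delta)^2\qquad\text{on }\{\delta=\ell\}.
$$

For type 2, it has this form with $\nu=2$ and $b_0=\operatorname{div}(\psi\,\mathfrak f\otimes\mathfrak f)$. On $\{\delta\ge\ell\}$ we then have

$$
b_0\cdot n=-\operatorname{div}\big(\psi\,(\mathfrak f\cdot\nabla\delta)\,\mathfrak f\big)+\psi\,D^2\delta(\mathfrak f,\mathfrak f)=\psi\,D^2\delta(\mathfrak f,\mathfrak f).
$$

In both cases the integrand defining $c_b$ has a constant sign and is not identically zero. Thus $c_b\ne0$, and after enlarging $\gamma$ we have $|H(s)|\asymp|k|^{-\nu}e^{-\lambda\ell}$ on $\operatorname{Re}s>\gamma-1$.

Let $a\in\{\nu,\nu+2\}$, so that $\bar a=a$. By the first estimate in (4.2) and Lemma 2.4, the linear response is bounded from $\mathcal G_0^{a-\nu}$ into $\mathcal U^a$. By Proposition 3.5, $\eta\mapsto\mathfrak p$ is analytic into $\mathcal G_\ell^a$, and its derivative at zero is the multiplier $H$. This is an isomorphism by Lemma 2.5(i), and the inverse function theorem applies. $\square$

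*Remark 1.* In type 2 the fibres act through their normal curvature, as in Laplace's law. Compared with transversal fibres, this costs exactly half a time derivative.

*Remark 2.* The heat equation of [5] has transfer function $1/(k\sinh k)$. By Lemma 2.5(i), its output space on $(0,T)$ is $\mathcal G_1^1$, with $\kappa=1$. In type 1, the nonlinear body therefore has locally the same outputs as a heated rod.

When $\omega$ is a layer, a fully distributed control leads to the same space as a single actuator.

**Theorem 4.4.** *Assume **A**, and let $\omega=\{L<\delta<L'\}$ have its closure in a collar. Suppose that one of the following holds.*

- *Case $\nu=1$: $\mathfrak f\cdot\nabla\delta$ is nonzero somewhere on $\{\delta=L\}$.*
- *Case $\nu=2$: $\mathfrak f\cdot\nabla\delta=0$ in $\omega$, and $\mathfrak f\ne0$ on a dense subset of $\{\delta=L\}$.*

*Let $\mathcal P(r)$ be the set of pressures generated by the active stresses $\xi$ of norm less than $r$ in $L^2(0,T;H^{\nu+1}(\omega)\cap H_0^1(\omega))$. There are $c,C>0$ such that, for all small $r$,*

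$$
\{\mathfrak p\in\mathcal G^\nu_L\mid\|\mathfrak p\|_{\mathcal G_L^\nu}<cr\}\ \subset\ \mathcal P(r)\ \subset\ \{\mathfrak p\in\mathcal G^\nu_L\mid\|\mathfrak p\|_{\mathcal G_L^\nu}<Cr\}.
$$

*Proof.* **First inclusion.** The surface $\{\delta=L\}$ contains a point of type $\nu$. For $\nu=1$ this is the assumption. For $\nu=2$, note that the surface is compact without boundary. Its second fundamental form is therefore definite near a point farthest from the origin, and $\mathfrak f\ne0$ somewhere in that neighbourhood.

For $\psi$ of small support, the corresponding $\xi_0$ is smooth on $\overline\omega$ and vanishes on $\partial\omega$. Theorem 4.3 with $\ell=L$ gives the inclusion.

**Second inclusion.** The operator (1.2) maps $H^{\nu+1}(\omega)\cap H_0^1(\omega)$ boundedly into $H^\nu(\omega)$. If $\nu=2$, the fibres are tangent, so

$$
f(\xi)=(\mathfrak f\cdot\nabla\xi)\,\mathfrak f+\xi\operatorname{div}(\mathfrak f\otimes\mathfrak f)
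$$

vanishes on $\partial\omega$. Take $\ell=L$. By Plancherel's theorem in $H^\nu(\omega)$, Lemma 2.4 and Proposition 3.5, it suffices to prove that the solution of (3.3) with such a source $f$ satisfies

$$
\|u\|_{2,s}+B_s(u,\mathfrak p)\lesssim|k|^{-\nu}\|f\|_{H^\nu(\omega)}.\tag{4.6}
$$

Put $\ell_j=L+j/|k|$ and $f_j=f\,\mathbf 1_{\{\ell_j\le\delta<\ell_{j+1}\}}$ for $j\ge0$. The trace theorem on the level sets of $\delta$ and the embedding $H^1\hookrightarrow L^q$ give

$$
|k|^{1/2}\|f_j\|_2+\|f_j\|_q\lesssim\Big(\frac{j+1}{|k|}\Big)^{\nu-1}\|f\|_{H^\nu(\omega)}.
$$

For $\nu=2$ we have applied them to the normal derivative of $f$, and integrated from $\{\delta=L\}$. Thus $[f_j]_s\lesssim(j+1)|k|^{-\nu}\|f\|_{H^\nu(\omega)}$.

Apply (3.4) to the source $f_j$, with $\ell_j$ in place of $\ell$. On $\{\delta\le L\}$, the weight for $\ell_j$ is at least $e^{j/\sqrt2}$ times the weight for $L$. Since $\sum_j(j+1)e^{-j/\sqrt2}<\infty$, summation proves (4.6) for $B_s$ and for the part of $\|u\|_{2,s}$ over $\{\delta<L\}$.

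Elsewhere $\rho=1$. Apply (3.2) to $v=su$, with $G=-\mathfrak pN-(\sigma_L\nabla u)N$, and absorb the elastic terms for large $\gamma$. This gives

$$
\sum_{i=0}^2|k|^{2-i}\|\nabla^iu\|_q\lesssim|k|^{-2}\big(\|f\|_q+|k||\mathfrak p|\big)\lesssim|k|^{-2}\|f\|_{H^\nu(\omega)},
$$

which completes the proof of (4.6). $\square$

### 4.4. The sharp threshold and the hybrid problem

We return to a general $\omega$. Let $\mathcal B$ be an open ball centred at zero in $L^p(0,T;W_0^{1,p}(\omega))$, small enough for Theorem 4.1 to apply to $f(\xi)$.

**Corollary 4.5.** *Assume **A**, and consider the bounds*

$$
|\mathfrak p^{(j)}(t)|\le M\Big(\frac{2\kappa}{R^2}\Big)^j(2j)!\qquad(j\ge0).\tag{4.7}
$$

*(i) For every $0<R<L$ there is $M$ such that all pressures generated by $\mathcal B$ satisfy (4.7) on $[0,T]$.*

*(ii) Assume also **G**. For every $R>L$ there is $M>0$ such that every $\mathfrak p\in C^\infty(\mathbb R)$ which vanishes for $t\le0$ and satisfies (4.7) on $\mathbb R$ is generated on $[0,T]$ by some $\xi\in\mathcal B$.*

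*Proof.* Part (i) follows from Theorem 4.1 and Lemma 2.5(ii). For (ii), choose $x_0\in\omega$ of type $\nu$ with $\ell=\delta(x_0)<R$, and $\psi$ supported in $\omega$. By Lemma 2.5(iii), $\|\mathfrak p\|_{\mathcal G_\ell^{\nu+2}}\lesssim M$. For small $M$, Theorem 4.3 provides an input with $\|\eta\|_{H^1(0,T)}\lesssim M$. Since $\xi_0$ is Lipschitz with compact support in $\omega$, we have $\eta\xi_0\in\mathcal B$ if $M$ is small enough. $\square$

The objective function of [1] is the increment

$$
\phi_\varepsilon(\xi,\tau)=\frac{\mathfrak p(\tau+\varepsilon)-\mathfrak p(\tau)}{\varepsilon}.
$$

One reason for keeping $\varepsilon$ positive in [1, Section 1.3] is that the pressure need not be differentiable. In the present setting this difficulty disappears.

**Corollary 4.6.** *Assume **A**.*

*(i) The mapping $(\xi,\tau)\mapsto\mathfrak p(\tau)$ is of class $C^\infty$ on $\mathcal B\times[0,T]$, and $|\phi_\varepsilon(\xi,\tau)-\dot{\mathfrak p}(\tau)|\le C\varepsilon$ uniformly for $\xi\in\mathcal B$ and $0\le\tau\le T-\varepsilon$.*

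*(ii) Assume also **G**, fix $\tau\in[0,T)$, and let*

$$
m(\varepsilon)=\sup\{\phi_\varepsilon(\xi,\tau)\mid\xi\in\mathcal B,\ \mathfrak p=0\text{ on }[0,\tau]\}.
$$

*Then*

$$
\lim_{\varepsilon\to0}\varepsilon\log m(\varepsilon)=-\frac{L^2}{4\kappa}.
$$

*Proof.* Part (i) holds because $\mathcal G_L^{1/2}$ embeds in $C^j([0,T])$ for every $j$.

For (ii), Theorem 4.1 gives $\mathfrak p=E_{L,1/2}*h$, with $h$ bounded in $L^2(0,T)$. If $\mathfrak p$ vanishes on $[0,\tau]$, so does $h$, by Lemma 2.5(i) on that interval. Hence

$$
|\mathfrak p(\tau+\varepsilon)|\le C\|E_{L,1/2}\|_{L^2(0,\varepsilon)}.
$$

The kernel $E_{L,1/2}$ is a constant times $t^{-3/4}*E_{L,0}$. It is therefore at most $C_Re^{-R^2/(4t)}$ on $(0,T]$ for every $R<L$. This gives the upper bound.

For the lower bound, let $R>L$ and choose $x_0$ and $\ell<R$ as in Corollary 4.5. The function $E_{R,1}(t-\tau)$, extended by zero for $t\le\tau$, has transform $e^{-s\tau}k^{-1}e^{-Rk}$. It thus belongs to $\mathcal G_\ell^{\nu+2}$. By Theorem 4.3, a fixed positive multiple of it is generated by a control in $\mathcal B$. Hence $m(\varepsilon)\ge c\,\varepsilon^{-1}E_{R,1}(\varepsilon)$, and we let $R$ decrease to $L$. $\square$

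## 5. Conclusion

Under condition **G**, a scalar active stress reaches the same Gevrey threshold as an arbitrary body force in $\omega$. In this sense the expectation expressed in [1] is correct. The threshold depends only on $L^2/\kappa$. In the settings of Theorems 4.3 and 4.4, the fibre orientation then fixes the exact space, and the strain energy affects only the neighbourhood obtained in it.

The results concern small controls, a body initially at rest, and $L>0$. In particular they do not cover the numerical example of [1], where $\omega$ touches $\Gamma_N$. For a general $\omega$ we determine the radius, and do not claim that the index $1/2$ in Theorem 4.1 is optimal. Sharpness remains open when **G** fails, for instance when the shortest paths to $\Gamma_N$ must bend around $\Gamma_D$.

## A. Appendix

### A.1. Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* On the half-plane we have $\operatorname{Re}s^{3/4}\ge\cos(3\pi/8)|s|^{3/4}$. For $\epsilon>0$, the holomorphic family $M_\epsilon=e^{-\epsilon s^{3/4}}M$ therefore decays faster than any power of $|s|$. By Cauchy's estimates, it is the transform of a kernel $m_\epsilon$ such that $e^{-\gamma t}m_\epsilon$ is a Schwartz function. Moving the line of integration to the right shows that $m_\epsilon(t)=0$ for $t<0$.

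Thus $m_\epsilon*w$ vanishes for $t<t_0$. Since $|e^{-\epsilon s^{3/4}}|\le1$, dominated convergence gives $M_\epsilon\hat w\to M\hat w$ as tempered distributions. The support property passes to the limit. $\square$

*Proof of Lemma 2.5.* (i) The multipliers $M$ and $1/M$ are bounded between the weighted $L^2(d\theta)$ spaces. By Lemma 2.4, both preserve vanishing for $t<0$ and vanishing for $t<T$. They induce mutually inverse operators on the quotient spaces.

(ii) We have $|s|^j\le(2\lambda^2)^j\le(2/R^2)^j(2j)!\,e^{R\lambda}$. Since $R<\ell$, the Cauchy–Schwarz inequality bounds $\int e^{R\lambda}|\hat w|\,d\theta$ by a constant times the norm of the chosen extension. Fourier inversion gives the claim.

(iii) Integration by parts gives $|s|^j|\hat w(s)|\le\gamma^{-1}M(2/R^2)^j(2j)!$. Choose $\ell<R_1<R$, multiply by $R_1^{2j}/(2^j(2j)!)$ and sum over $j$. We obtain

$$
\cosh\big(R_1\sqrt{|s|/2}\big)\,|\hat w(s)|\lesssim M.
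$$

The claim follows from $\lambda\le\sqrt{|s|/2}+\sqrt{\gamma/2}$. $\square$

### A.2. Proof of uniqueness in Proposition 3.5

Let $(u,\mathfrak p)$ be the solution constructed there, and let $(\tilde u,\tilde{\mathfrak p})$ be any solution with the same force. Put $w=\tilde u-u$, $P=\operatorname{cof}\Phi(u)$ and $\tilde P=\operatorname{cof}\Phi(\tilde u)$. The constants below may depend on both solutions.

By (3.8), all time derivatives of $u$ and $\nabla u$ are bounded on $\{\delta\le\ell/2\}\times[0,T]$. The pressure $\mathfrak p$ is bounded by Lemma 2.5(ii). Since $\nabla u$ is small and $\int_\Omega\operatorname{div}N=|\Gamma_N|$, we have $\int_\Omega P:\nabla N\ge|\Gamma_N|/2$.

Let $t_0$ be the largest time up to which $w$ vanishes, and suppose that $t_0<T$. By continuity, $\int_\Omega\tilde P:\nabla N\ge|\Gamma_N|/4$ on some interval $[t_0,t_1]$ with $t_1>t_0$.

Differentiating the constraints gives $\int_\Omega\tilde P:\nabla\dot{\tilde u}=\int_\Omega P:\nabla\dot u=0$. Let $\vartheta$ be a smooth cutoff, equal to one near $\Gamma_N$ and supported in $\{\delta<\ell/2\}$. Since $(1-\vartheta)\dot u\in H_0^1(\Omega)^d$, Piola's identity gives

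$$
\int_\Omega\tilde P:\nabla\dot w=-\int_\Omega(\tilde P-P):\nabla(\vartheta\dot u).
$$

On $[t_0,t_1]$, define

$$
\mu=\frac{\int_\Omega\tilde P:\nabla\dot w}{\int_\Omega\tilde P:\nabla N}.
$$

The preceding identity shows that $\mu$ is absolutely continuous, with

$$
|\mu|\lesssim\|\nabla w\|_2,\qquad|\dot\mu|\lesssim\|\nabla\dot w\|_2+\big(1+\|\nabla\dot{\tilde u}\|_2\big)\|\nabla w\|_2.
$$

Test the difference of the equations with $\phi=\dot w-\mu N$. As $\int_\Omega\tilde P:\nabla\phi=0$, the pressure terms reduce to $\mathfrak p\int_\Omega(\tilde P-P):\nabla\phi$. Since $\sigma$ is Lipschitz on compact subsets of $\mathcal O$, we obtain

$$
\frac{d}{dt}\Big(\frac12\|\dot w\|_2^2-\mu\int_\Omega\dot w\cdot N\Big)+\|\nabla\dot w\|_2^2
\le C|\dot\mu|\,\|\dot w\|_2+C\|\nabla w\|_2\big(\|\nabla\dot w\|_2+\|\nabla w\|_2\big).
$$

For a large constant $C_0$, the quantity

$$
\mathcal E=\frac12\|\dot w\|_2^2-\mu\int_\Omega\dot w\cdot N+C_0\|\nabla w\|_2^2
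$$

is comparable to $\|\dot w\|_2^2+\|\nabla w\|_2^2$. Young's inequality gives $\dot{\mathcal E}\le C(1+\|\nabla\dot{\tilde u}\|_2)\,\mathcal E$, and $\mathcal E(t_0)=0$. By Gronwall's lemma, $w=0$ on $[t_0,t_1]$, a contradiction.

Thus $\tilde u=u$. Testing with $N$ then gives $\tilde{\mathfrak p}=\mathfrak p$. $\square$

### A.3. Examples

**Strain energies.** The Saint Venant–Kirchhoff and Fung laws of [1, Section A.2] satisfy **A** with $\mathcal O=\mathbb R^{d\times d}$. The Ogden laws given there are analytic where $\det\Phi>0$, but have $\sigma(0)=\sigma_0\mathrm I$ for a constant $\sigma_0$. Replacing $\sigma$ by $\sigma-\sigma_0\operatorname{cof}(\mathrm I+\cdot)$ and $\mathfrak p$ by $\mathfrak p+\sigma_0$ leaves the weak formulation unchanged. The results then apply to the deviation of the pressure from its value at rest.

**Geometries.** Let $\Omega=\Omega_0\setminus\bigcup_iK_i$, where $\Omega_0$ is smooth and convex, and the $K_i\subset\Omega_0$ are finitely many disjoint smooth compact convex bodies with positive principal curvatures. Take $\Gamma_D=\partial\Omega_0$ and $\Gamma_N=\bigcup_i\partial K_i$. Then $\delta=\min_i\operatorname{dist}(\cdot,K_i)$.

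A point with a single nearest body is regular, because that body remains the only nearest one in a neighbourhood of the segment leading to it. These points form an open set. It is dense, as one sees by moving any point slightly towards a nearest body. On this set, $D^2\delta$ is positive definite on $(\nabla\delta)^\perp$.

Suppose that $\mathfrak f\ne0$ on a dense subset of $\omega$. Every nonempty open subset of $\omega$ then contains a ball of regular points on which $\mathfrak f\ne0$. Either this ball contains a point of type 1, or all its points are of type 2. Hence **G** holds for every $\omega$.
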